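# Sharp Dimension Dependence of the Higher Order Langevin Monte Carlo Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The higher order Langevin algorithm (HOLA) of Sabanis and Zhang discretizes the Langevin equation using exact second and third derivatives of the potential. We consider strongly convex potentials on $\mathbb R^d$ whose first three derivatives are Lipschitz. For step sizes $\gamma\lesssim d^{-1/3}$, the Wasserstein-2 error of HOLA is shown to be $O(d^{1/2}\gamma^{3/2}+d^{3/2}\gamma^3)$, which improves the known bound $O(d^2\gamma^{3/2})$. Both terms are necessary, up to logarithms, when $\gamma\gtrsim d^{-1}\log d$. The second term arises because the third derivative can act as an additional source of noise. Consequently HOLA needs $\tilde\Theta(d^{1/2})$ steps to reach a fixed accuracy, whereas the gradient-only Heun scheme needs $\tilde O(d^{1/3})$. Finally, just above step size $d^{-1/2}$, HOLA can be metastable on a target with condition number at most 3.

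## 1 Introduction

Many computations in Bayesian inference and machine learning require samples from a law $\pi$ on $\mathbb R^d$ with density proportional to $e^{-U}$, where $d$ is large. The Langevin equation
$$dx_t=-\nabla U(x_t)\,dt+\sqrt2\,dw_t \tag{1}$$
leaves $\pi$ invariant. Its Euler discretization with step size $\gamma$ is the unadjusted Langevin algorithm (ULA). Sabanis and Zhang [14] proposed to use the order 1.5 Itô–Taylor scheme instead. When $\nabla U$ is Lipschitz, their algorithm, HOLA, needs no taming and reads
$$\tilde X_{n+1}=\tilde X_n-\gamma\nabla U+\frac{\gamma^2}2\big(\nabla^2U\nabla U-\vec\Delta(\nabla U)\big)+\sqrt{2\gamma}\Big(\mathbf I-\gamma\nabla^2U+\frac{\gamma^2}3(\nabla^2U)^2\Big)^{1/2}\xi_{n+1}. \tag{2}$$
The derivatives are evaluated at $\tilde X_n$, $\vec\Delta$ is the componentwise Laplacian, and the $\xi_n$ are independent standard Gaussian vectors. For smooth, strongly convex $U$ they bounded the Wasserstein-2 error by $O(d^2\gamma^{3/2})$.

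Runge–Kutta schemes imitate (2) more cheaply, by replacing the higher derivatives with differences of gradients. Suppose that the derivatives cost nothing. Is the exact Taylor scheme then as accurate as its imitations? Is it at least as accurate as ULA?

In high dimension both answers are negative. We show that the worst-case error of (2) is $d^{1/2}\gamma^{3/2}+d^{3/2}\gamma^3$, up to logarithms, for step sizes between about $d^{-1}$ and $d^{-1/3}$. The second term has a simple origin. Even when the Lipschitz constants are of order one, $\vec\Delta(\nabla U)$ can have length nearly $d$ and oscillate with wavelength $d^{-1/2}$. If $\gamma\gg1/d$, its values along the chain behave like fresh noise. This noise has squared length $\gamma^4d^2$ per step, against $2\gamma d$ for the Gaussian increment. The temperature rises by a fraction $\gamma^3d$, so the typical radius $\sqrt d$ moves by $d^{3/2}\gamma^3$. Most of the work goes into showing that nothing worse can happen.

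Section 2 states the results, and Section 3 compares them with the literature. The upper bound is proved in Section 4 and the lower bounds in Section 5. The appendices contain the standard results that are used and the construction of the oscillating potential.

The notation is as follows. The Euclidean and spectral norms are $|\cdot|$, the Frobenius norm is $|\cdot|_{\mathsf F}$, and $A:B=\operatorname{tr}(A^{\mathsf T}B)$. For a random vector or matrix, $\|\cdot\|_p$ is the $L^p$ norm of its Euclidean or Frobenius norm. We write $(\nabla v)_{ij}=\partial_jv_i$ and $(\operatorname{div}M)_i=\sum_j\partial_jM_{ij}$. Measures are identified with their densities. The Wasserstein-2 distance is $W_2$, relative entropy is $\mathrm{KL}$, and $\mathrm{FI}(\mu|\nu)=\mu(|\nabla\log(\mu/\nu)|^2)$. The semigroup $P_t$ of (1) and its generator $\mathscr A=\Delta-\nabla U\cdot\nabla$ act entrywise. The letter $\xi$ denotes an independent standard Gaussian vector. Lastly,
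$$G=\nabla U,\qquad H=\nabla^2U,\qquad T[N]_i=\sum_{j,k}\partial_{ijk}U\,N_{jk},\qquad \Upsilon=\vec\Delta(\nabla U)=T[\mathbf I]=\operatorname{div}H.$$

## 2 Main results

Let $U$ be four times continuously differentiable. The conditions below are H3–H6 of [14]. They hold for all $x,y\in\mathbb R^d$, with positive constants $m,L_1,L_2,L$.

**H1.** $H(x)\succeq m\mathbf I$.

**H2.** $|H(x)|\le L_1$.

**H3.** $|H(x)-H(y)|\le L_2|x-y|$.

**H4.** $|\partial_iH(x)-\partial_iH(y)|\le L|x-y|$ for $i=1,\dots,d$.

**Remark 1.** The letters $c$ and $C$ denote small and large positive constants that depend only on $m,L_1,L_2,L$. They never depend on $d$ or $\gamma$.

**Remark 2.** Since $v\cdot T[N]=\partial_vH:N$ and $\nabla\Upsilon=\sum_i\partial_i^2H$, the conditions give
$$|T[N]|\le L_2d\,|N|,\qquad|\Upsilon|\le L_2d,\qquad|\nabla\Upsilon|\le Ld .$$

Let $x^*$ be the minimizer of $U$ and $R_\gamma$ the Markov kernel of (2). For $\gamma\le c$ it has a unique invariant law $\pi_\gamma$ (Proposition 1). Set
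$$\mathcal E=d^{1/2}\gamma^{3/2}+d^{3/2}\gamma^3 .$$

**Theorem 1.** *Assume H1–H4 and let $\gamma\le c\,d^{-1/3}$. Then, for all $x\in\mathbb R^d$ and $n\ge C\gamma^{-1}\log\big((1+|x-x^*|)/\gamma\big)$,*
$$W_2(\delta_xR_\gamma^n,\pi)\le C\mathcal E .$$
*In particular, $W_2(\pi_\gamma,\pi)\le C\mathcal E$.*

Let $\mathcal U_d$ be the class of potentials that satisfy H1–H4 with $m=1/2$, $L_1=3/2$ and $L_2=L=1$. In the remaining statements the constants are absolute and $d$ is sufficiently large.

**Theorem 2.** *(i) There is $U\in\mathcal U_d$ such that, for every $\gamma\in[C(d^{-2}\log d)^{1/3},c]$,*
$$W_2(\pi_\gamma,\pi)\ge \frac{c\min\{d^{3/2}\gamma^3,\,d^{1/2}\}}{\log d}.$$
*(ii) For every $\gamma\in[Cd^{-1}\log d,c]$ there is $U\in\mathcal U_d$ such that*
$$W_2(\pi_\gamma,\pi)\ge \frac{c\,d^{1/2}\gamma^{3/2}}{\log^{5/2}(1/\gamma)} .$$
*Consequently, for $Cd^{-1}\log d\le\gamma\le c\,d^{-1/3}$,*
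$$\frac{c\,\mathcal E}{\log^3d}\le\sup_{U\in\mathcal U_d}W_2(\pi_\gamma,\pi)\le C\mathcal E. \tag{3}$$

Let $n(d,\varepsilon)$ be the least $N$ for which some step size $\gamma\le c$ gives $W_2(\delta_xR_\gamma^n,\pi)\le\varepsilon$ for all $n\ge N$, all $U\in\mathcal U_d$ and all $x$ with $|x-x^*|\le\sqrt d$.

**Corollary 1.** *For $d^{-1}\le\varepsilon\le d^{1/2}/\log^2d$,*
$$\frac c{\log^2d}\le\frac{n(d,\varepsilon)}{d^{1/2}\varepsilon^{-1/3}+d^{1/3}\varepsilon^{-2/3}}\le C\log d .$$

The extra noise can also create a second stable region, which the target does not have.

**Theorem 3.** *Let $d^{-1/2}\log d\le\gamma\le d^{-1/3}$. There are $U\in\mathcal U_d$ with $x^*=0$, and $r>0$, such that*
$$R_\gamma^n\big(0,\{|y|\le r\}\big)\ge\tfrac34,\qquad R_\gamma^n\big(x,\{|y|\ge r+1\}\big)\ge\tfrac34$$
*whenever $|x|=2\sqrt d$ and $n\le\exp(c\,\gamma^6d^3/\log^3d)$.*

The mixing time is therefore superpolynomial in $d$ throughout this range, and it reaches $\exp(cd/\log^3d)$.

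**Remark 3.** The logarithmic gap in (3) is not closed here, and the dependence on $m,L_1,L_2,L$ is not tracked. Theorem 1 also holds for $\gamma\ll1/d$, but it is not claimed to be sharp there. The term $d^{3/2}\gamma^3$ is a worst-case effect. For a product of one-dimensional targets, Theorem 1 applied to each coordinate gives $Cd^{1/2}\gamma^{3/2}$.

## 3 Related work and discussion

**Higher order schemes.** To our knowledge, the best previous dimension-explicit bound for (2) is the $O(d^2\gamma^{3/2})$ of [14, Theorem 3]. It gives $\tilde O(d^{4/3}\varepsilon^{-2/3})$ iterations. Neufeld and Zhang [12] treat non-convex potentials, with constants exponential in $d$. For Runge–Kutta schemes of strong order 1.5, Li, Wu, Mackey and Erdogdu [10] and Yang and Wang [17] obtain $O(d^{3/2}\gamma^{3/2})$. Yang and Wang also point out that the vector Laplacian worsens the moment estimate in [14]. Theorem 2 shows that it inflates the actual moments of the chain.

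**Comparison with gradient-only schemes.** Under H1 and H2 alone, Pedrotti and Whalley [13, Theorem 1] prove that ULA has bias $O(d^{1/2}\gamma)$. Chen, Chewi, Lu and Zhang [3, Theorem 3.1] prove the bound $O(d^{1/2}\gamma^{3/2})$ for Heun's scheme, whose mean and covariance agree with those of (2) through order $\gamma^2$. Both bounds are sharp in that class. Omitting logarithms, the iteration counts are as follows.

| Scheme | Derivatives used | Iterations |
|---|---|---|
| ULA [13] | first | $d^{1/2}\varepsilon^{-1}$ |
| Heun [3] | first | $d^{1/3}\varepsilon^{-2/3}$ |
| HOLA, bound of [14] | first to third | $d^{4/3}\varepsilon^{-2/3}$ |
| HOLA, Corollary 1 (sharp) | first to third | $d^{1/3}\varepsilon^{-2/3}+d^{1/2}\varepsilon^{-1/3}$ |

Thus HOLA attains the bound for Heun's scheme when $\varepsilon\le d^{-1/2}$. It is strictly slower than Heun's scheme when $\varepsilon\gg d^{-1/2}$, and strictly slower than ULA when $\varepsilon\gg1$.

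**Mixing.** ULA and Heun's scheme contract $W_2$ at dimension-free step sizes, and the bias bounds in [3, 13] rely on this. Theorem 3 shows that HOLA has no such property. Bou-Rabee [2] finds metastability for kinetic splitting schemes on strongly convex targets. That effect occurs in fixed dimension and at large condition number.

**Techniques.** Correctors defined by spectral calculus are used in [3, 13], and the comparison with a slightly displaced copy of $\pi$ comes from [3]. Lemma 4 is a globally Lipschitz, continuous-time version of that construction. Since the scheme does not contract, we estimate its errors under its own law and write them as a perturbation of the diffusion matrix. Controlling $W_2$ by such a perturbation is the idea behind Stein kernel bounds [5, 8]. The forward and backward heat flows in Proposition 2 are borrowed from analyses of the proximal sampler [4, 16].

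The potential in the lower bounds is a random trigonometric polynomial of Salem–Zygmund type [6, Chapter 6]. An oscillating potential also gives the lower bound for Heun's scheme in [3], but its third derivative is not bounded uniformly in $\gamma$.

## 4 Upper bound

Throughout this section H1–H4 hold, $x^*=0$ and $\mu_n=\delta_xR_\gamma^n$. The labels (A1)–(A4) refer to Appendix A. For $0<t\le\gamma\le c$, put
$$\Phi_t(x)=x-tG(x)-\tfrac{t^2}2(\Upsilon-HG)(x),\qquad\Sigma_t=2t\mathbf I-2t^2H+\tfrac23t^3H^2,\qquad D=1+\gamma^2d .$$
Then $R_\gamma(x,\cdot)=N(\Phi_\gamma(x),\Sigma_\gamma(x))$ and $\frac32t\mathbf I\preceq\Sigma_t\preceq2t\mathbf I$. In particular, every $\mu_n$ with $n\ge1$ is the convolution of a probability measure with $N(0,\gamma\mathbf I)$.

### 4.1 Moment and entropy bounds

**Proposition 1.** *For $\gamma\le c$, one has $\|\tilde X_n\|_4^2\le e^{-mn\gamma/2}|x|^2+CdD$. The kernel $R_\gamma$ has a unique invariant law $\pi_\gamma$, and $\mu_n\to\pi_\gamma$ in $W_2$.*

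*Proof.* By H1, H2 and Remark 2, $|\Phi_\gamma(x)|\le(1-m\gamma/2)|x|+L_2\gamma^2d$. If $Z$ is conditionally symmetric given $Y$, expanding the fourth power gives $\|Y+Z\|_4^2\le\|Y\|_4^2+3\|Z\|_4^2$. Hence
$$\|\tilde X_{n+1}\|_4^2\le(1-m\gamma/2)\|\tilde X_n\|_4^2+C\gamma^3d^2+C\gamma d,$$
and the moment bound follows by induction. The same inequality gives a geometric drift condition for $1+|x|^2$. The transition density is positive and continuous, so the chain is ergodic in total variation [11, Theorem 15.0.1]. The bounded fourth moments then give convergence in $W_2$. ∎

For the rest of the section let $\gamma^3d\le c$ and $\eta=\sqrt\gamma+\gamma^2d$. The following relations are used repeatedly:
$$\gamma D\le2,\qquad\gamma^2d\le\sqrt{\gamma d},\qquad\gamma^{3/2}\sqrt d\le\eta,\qquad\gamma^{3/2}\sqrt d\,D\le\mathcal E=\gamma\sqrt d\,\eta .$$
We only consider $n\ge n_0=\lceil C\gamma^{-1}\log(2+|x|)\rceil$, for which $\|\tilde X_n\|_4+\|G(\tilde X_n)\|_4\le C\sqrt{dD}$.

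Although $\Upsilon$ may have length $d$, its conditional expectation given the later position can be much smaller.

**Lemma 1.** *Let $X\sim\mu_n$ and $0<t\le\gamma$. Given $X$, let $Y$ have law $N(\Phi_t(X),S(X))$, where $S=\Sigma_t$ or $S=\Sigma_t-t\mathbf I$. Then*
$$\|Y-X\|_2\le C\sqrt{\gamma d},\qquad\big\|\mathbb E[\Upsilon(X)\mid Y]\big\|_2\le CD\sqrt{d/t}.$$

*Proof.* The first bound follows from $\|Y-X\|_2\le C(\gamma\sqrt{dD}+\gamma^2d+\sqrt{\gamma d})$.

Let $q(x,y)$ be the conditional density of $Y$. Since $\Upsilon=\operatorname{div}H$, integration by parts in $x$ gives
$$\mathbb E[\Upsilon(X)\mid Y]=-\mathbb E\big[H(X)\big(\nabla\log\mu_n(X)+\nabla_x\log q(X,Y)\big)\,\big|\,Y\big].$$
As $\mu_n$ is a Gaussian convolution, $\|\nabla\log\mu_n(X)\|_2^2\le d/\gamma$. Moreover $S\succeq\frac t2\mathbf I$, $|\partial_iS|\le Ct^2$ and $|\nabla\Phi_t|\le C(D+\gamma^2|G|)$. The formula for the Fisher information of a Gaussian family yields
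$$\mathbb E\big[|\nabla_x\log q|^2\mid X\big]=|S^{-1/2}\nabla\Phi_t|_{\mathsf F}^2+\frac12\sum_i|S^{-1/2}\partial_iS\,S^{-1/2}|_{\mathsf F}^2\le\frac{Cd}t(D+\gamma^2|G|)^2+C\gamma^2d^2 .$$
The expectation of the right side is at most $CD^2d/t$. ∎

Call a set of $\lceil2/\gamma\rceil$ consecutive integers a *window*.

**Proposition 2.** *There is $n_1\le n_0+C\gamma^{-1}\log(1/\gamma)$ such that every window $\mathcal W\subset[n_1,\infty)$ satisfies*
$$\gamma\sum_{n\in\mathcal W}\mathrm{FI}(\mu_n|\pi)\le C\gamma dD^2 .$$

*Proof.* Let $\pi^s=\pi*N(0,s\mathbf I)$, $G^s=-\nabla\log\pi^s$ and $E_n=\mathrm{KL}(\mu_n|\pi^\gamma)$. Take $X$ and $Y_t$ as in Lemma 1, with $S_t=\Sigma_t-t\mathbf I$, and let $\rho_t$ be the law of $Y_t$. Then $\rho_0=\mu_n$ and $\mu_{n+1}=\rho_\gamma*N(0,\gamma\mathbf I)$.

Differentiating in $t$ and using Gaussian integration by parts, we get $\frac d{dt}\rho_t(f)=\rho_t(\frac12\Delta f+b_t\cdot\nabla f)$ for $f\in C_c^\infty$, where
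$$b_t(Y_t)=\mathbb E\big[-G-t\Upsilon+tHG+(t^2H^2-2tH)S_t^{-1}(Y_t-\Phi_t)\,\big|\,Y_t\big]$$
and the coefficients are evaluated at $X$. Lemma 1 and (A4) give
$$\|b_t(Y_t)+G^{\gamma-t}(Y_t)\|_2\le CD\sqrt{\gamma d}.$$
The time-reversed heat flow $\pi^{\gamma-t}$ is the marginal flow of the diffusion with generator $\frac12\Delta-G^{\gamma-t}\cdot\nabla$. By (A1), (A2) and the data processing inequality,
$$\mathrm{KL}(\rho_\gamma|\pi)\le E_n+C\gamma^2dD^2 .$$

Next consider the conditional law of $V$ given $V+\sqrt\gamma\,\xi=y$, once for $V\sim\rho_\gamma$ and once for $V\sim\pi$. By the chain rule, the relative entropy of these two laws has $\mu_{n+1}$-average $\mathrm{KL}(\rho_\gamma|\pi)-E_{n+1}$. Their means differ by $\gamma\nabla\log(\mu_{n+1}/\pi^\gamma)(y)$. The second law is $\gamma^{-1}$-strongly log-concave, so (A3) gives
$$\tfrac\gamma2\,\mathrm{FI}(\mu_{n+1}|\pi^\gamma)\le E_n-E_{n+1}+C\gamma^2dD^2. \tag{4}$$

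By (A3) and (A4), $\mathrm{FI}(\mu_{n+1}|\pi^\gamma)\ge mE_{n+1}$. Hence $E_n\le e^{-c(n-n_0)\gamma}E_{n_0}+C\gamma dD^2$. Both $\mu_{n_0}$ and $\pi^\gamma$ are mixtures of Gaussians with covariance $\gamma\mathbf I$, so joint convexity gives $E_{n_0}\le CdD/\gamma$. Therefore $E_n\le C\gamma dD^2$ after $C\gamma^{-1}\log(1/\gamma)$ further steps. Now sum (4) over a window, and use $\mathrm{FI}(\mu_n|\pi)\le2\,\mathrm{FI}(\mu_n|\pi^\gamma)+C\gamma d$, which follows from (A4). ∎

We interpolate each step as in [14]. Let $X_0\sim\mu_n$, let $w$ be an independent Brownian motion, and write $G_0,H_0,\Upsilon_0$ for the values at $X_0$. For $t\in[0,\gamma]$, set
$$X_t=\Phi_t(X_0)+\sqrt2\int_0^t\big(\mathbf I-(t-s)H_0\big)\,dw_s,\qquad\nu_{n\gamma+t}=\mathrm{Law}(X_t).$$
Given $X_0$, the covariance of $X_t$ is $\Sigma_t(X_0)$. In particular $X_\gamma\sim\mu_{n+1}$. Furthermore,
$$dX_t=(-G(X_t)+e_t)\,dt+\sqrt2\,dw_t,\qquad e_t=G(X_t)-G_0-t(\Upsilon_0-H_0G_0)-\sqrt2H_0w_t,$$
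and $\|e_t\|_2\le C(\sqrt{\gamma d}+\gamma d)\le C\eta/\gamma$.

The next lemma says that, seen backwards in time, this process is close to the Langevin diffusion.

**Lemma 2.** *There are numbers $\kappa_n\ge0$ such that, for $0\le s\le t\le\gamma$,*
$$\big\|\mathbb E[H(X_s)\mid X_t]-P_{t-s}H(X_t)\big\|_2^2\le4L_2^2\,\gamma d\,\kappa_n .$$
*Moreover $\sum_{n\in\mathcal W}\kappa_n\le C\eta^2/\gamma^2$ for every window $\mathcal W\subset[n_2,\infty)$, where $n_2=n_1+\lceil2/\gamma\rceil$.*

*Proof.* Define
$$\kappa_n=\mathrm{KL}(\mu_n|\pi)-\mathrm{KL}(\mu_{n+1}|\pi)+\frac14\int_0^\gamma\|e_r\|_2^2\,dr .$$
Use (A2) on $[0,t]$ to compare $X$ with the stationary solution of (1), which is reversible. Keeping only the pair $(X_s,X_t)$ and applying the chain rule, we obtain
$$\mathrm{KL}(\nu_{n\gamma+t}|\pi)+\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_s\mid X_t)\,\big|\,P_{t-s}(X_t,\cdot)\big)\le\mathrm{KL}(\mu_n|\pi)+\frac14\int_0^t\|e_r\|_2^2\,dr .$$
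On $[t,\gamma]$, (A2) gives $\mathrm{KL}(\mu_{n+1}|\pi)\le\mathrm{KL}(\nu_{n\gamma+t}|\pi)+\frac14\int_t^\gamma\|e_r\|_2^2\,dr$. Thus the expected conditional relative entropy is at most $\kappa_n$, and in particular $\kappa_n\ge0$. The first claim now follows from (A3), because $H$ is $L_2\sqrt d$-Lipschitz in Frobenius norm.

By Proposition 2 and (A3), every window in $[n_1,\infty)$ contains an index $n$ with $\mathrm{KL}(\mu_n|\pi)\le C\gamma dD^2\le C\eta^2/\gamma^2$. Since $\kappa_n\ge0$, this entropy increases by at most $C\eta^2/\gamma$ per step. It is therefore at most $C\eta^2/\gamma^2$ for all $n\ge n_2$. The second claim follows by telescoping. ∎

### 4.2 Proof of Theorem 1

The main effect of the discretization is to add to the diffusion matrix the field
$$K_t=\int_0^t(P_sH-P_tH)\,ds,\qquad0\le t<\gamma,$$
extended to $t\in\mathbb R$ with period $\gamma$. By synchronous coupling, $P_s$ does not increase Lipschitz constants. Hence
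$$|K_t(y)-K_t(y')|_{\mathsf F}\le C\gamma\sqrt d\,\min\{1,|y-y'|\}. \tag{5}$$

**Definition 1.** A weakly continuous curve of laws $(\nu_t)_{t\ge t_0}$ with locally bounded second moments is *admissible* if there are Borel vector fields $a_t$ and symmetric matrix fields $A_t$ with the following properties. For all $f\in C_c^\infty$,
$$\frac d{dt}\nu_t(f)=\nu_t\big(\mathscr Af+a_t\cdot\nabla f+A_t:\nabla^2f\big)$$
in the integrated sense, and
$$|A_t|\le\tfrac12,\qquad\sup_{s\ge t_0}\int_s^{s+1}\nu_t\big(|a_t|^2+|A_t-K_t|_{\mathsf F}^2\big)\,dt\le C\mathcal E^2 .$$

We show that the scheme gives an admissible curve, and that another admissible curve stays close to $\pi$. The two are then coupled.

**Lemma 3.** *The curve $(\nu_t)_{t\ge n_2\gamma}$ of the interpolated scheme is admissible.*

*Proof.* Fix $n\ge n_2$ and $t\in(0,\gamma)$. Derivatives of $f$ are evaluated at $X_t$. By Itô's formula, $\frac d{dt}\mathbb Ef(X_t)=\mathbb E[\mathscr Af+e_t\cdot\nabla f]$. We shall write
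$$\mathbb E[e_t\cdot\nabla f]=\mathbb E[\hat a\cdot\nabla f+\hat A:\nabla^2f]$$
with $\hat a,\hat A$ not depending on $f$. The required fields are then jointly measurable versions of $\mathbb E[\hat a\mid X_t]$ and of the symmetric part of $\mathbb E[\hat A\mid X_t]$.

Set
$$\hat X_s=X_0-sG_0+\sqrt2w_s,\qquad\bar w_s=\int_0^sw_r\,dr,\qquad M=\int_0^t\big(H(\hat X_s)-H_0\big)\,ds .$$
Then $|M|\le2L_1\gamma$, $\|\bar w_s\|_4\le C\gamma^{3/2}\sqrt d$, and
$$\hat X_s-X_s=\tfrac{s^2}2\Upsilon_0+\varsigma_s,\qquad\varsigma_s=\sqrt2H_0\bar w_s-\tfrac{s^2}2H_0G_0,\qquad\|\varsigma_s\|_2\le C\gamma^{3/2}\sqrt d. \tag{6}$$
Regard $M$ and $X_t$ as functions of $X_0$, with $w$ fixed. Then
$$\operatorname{div}M=\int_0^t\big(\Upsilon(\hat X_s)-\Upsilon_0-s\,T(\hat X_s)[H_0]\big)\,ds .$$
Itô's formula for $G(\hat X_t)$ therefore splits $e_t$ into four terms:
$$e_t=\big(G(X_t)-G(\hat X_t)\big)+\int_0^ts\,T(\hat X_s)[H_0]\,ds+\sqrt2\int_0^t\big(H(\hat X_s)-H_0\big)dw_s+\big(\operatorname{div}M-MG_0\big).$$

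*First term.* By (6), H2 and H3, it equals $-\frac{t^2}2H(X_t)\Upsilon_0$ plus a remainder of length at most $L_1|\varsigma_t|+C\min\{\gamma^2d,\gamma^4d^2\}$. The minimum is at most $\gamma^3d^{3/2}$. By Lemma 1, the conditional expectation of this term given $X_t$ has $L^2$ norm at most $C\mathcal E$. We put it in $\hat a$.

*Second term.* If $\phi$ is deterministic with values in $[\frac12,1]$, the Cauchy–Schwarz inequality gives
$$\operatorname{Var}\Big(w^{(1)}_s\,\Big|\int_0^t\phi\,dw^{(1)}\Big)=s-\frac{(\int_0^s\phi)^2}{\int_0^t\phi^2}\ge s\,\frac{\int_s^t\phi^2}{\int_0^t\phi^2}\ge\frac{s(t-s)}{4t}.$$
Apply this in an eigenbasis of $H_0$. Given $(X_0,X_t)$, the vector $\hat X_s$ is Gaussian, with some mean $z$ and covariance $S\succeq\frac{s(t-s)}{2t}\mathbf I$. By Gaussian integration by parts, $T(\hat X_s)[H_0]$ has the same conditional mean as $H(\hat X_s)H_0S^{-1}(\hat X_s-z)$. This mean has length at most $C\sqrt{dt/(s(t-s))}$. After integration in $s$, the second term has conditional expectation at most $C\gamma^{3/2}\sqrt d$. We put it in $\hat a$ as well.

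*Third term.* The Malliavin derivative of $X_t$ at time $s\le t$ is $\sqrt2(\mathbf I-(t-s)H_0)$. By the duality between this derivative and the Itô integral, the third term contributes $\mathbb E[(2M+M'):\nabla^2f]$, where
$$M'=-2\int_0^t(t-s)\big(H(\hat X_s)-H_0\big)H_0\,ds,\qquad|M'|\le C\gamma^2 .$$

*Fourth term.* Let $J$ be the Jacobian of $X_t$ with respect to $X_0$. By Remark 2,
$$|J-\mathbf I|\le C\big(\gamma+\gamma^2d+\gamma^2|G_0|+|\bar w_t|\big),$$
and the right side has $L^2$ norm at most $C\eta$. To keep $\hat A$ bounded, introduce the cutoff
$$\chi=\chi_0(\gamma^{5/2}|X_0|)\,\mathbf 1\{|\bar w_t|\le\gamma^{-1/2}\},$$
where $\chi_0$ is a fixed smooth function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Integration by parts in $X_0$ gives
$$\mathbb E\big[\chi(\operatorname{div}M-MG_0)\cdot\nabla f\big]=-\mathbb E\big[\chi MJ^{\mathsf T}:\nabla^2f\big]-\mathbb E\Big[M\Big(\chi\nabla\log\frac{\mu_n}\pi(X_0)+\nabla\chi\Big)\cdot\nabla f\Big].$$
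The coefficient of $\nabla f$ on the right has $L^2$ norm at most $C\gamma\,\mathrm{FI}(\mu_n|\pi)^{1/2}+C\gamma^{7/2}$.

Markov's inequality for fourth moments gives $\mathbb P(\chi\ne1)\le C(\gamma^4d)^2$. Since $|\operatorname{div}M-MG_0|\le C\gamma(d+|G_0|)$, the remaining part satisfies
$$\big\|(1-\chi)(\operatorname{div}M-MG_0)\big\|_2\le C\gamma^5d^2+C\gamma^3d\sqrt D\le C\mathcal E .$$

*Conclusion.* We have shown that $\|\mathbb E[\hat a\mid X_t]\|_2^2\le C\mathcal E^2+C\gamma^2\mathrm{FI}(\mu_n|\pi)$, and that
$$\hat A=M+M'+(1-\chi)M-\chi M(J-\mathbf I)^{\mathsf T}.$$
The cutoff ensures that $|\hat A|\le C(\sqrt\gamma+\gamma^3d)\le\frac12$. Also $\|\hat A-M\|_2\le C\gamma\sqrt d\,\eta=C\mathcal E$. By (6) and H3, replacing $\hat X_s$ by $X_s$ changes $M$ by at most $C\mathcal E$ in $L^2$. Lemma 2, applied at time $s$ and at time $0$, now gives
$$\big\|\mathbb E[\hat A\mid X_t]-K_t(X_t)\big\|_2^2\le C\mathcal E^2+C\gamma^3d\,\kappa_n .$$
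A time interval of length one is covered by the steps of one window. By Proposition 2 and Lemma 2, the integral in Definition 1 is at most $C(\mathcal E^2+\gamma^3dD^2+\gamma^2d\,\eta^2)\le C\mathcal E^2$. ∎

**Lemma 4.** *There is an admissible curve $(\nu'_t)_{t\ge0}$ with $W_2(\nu_t',\pi)\le L_1\gamma^{3/2}\sqrt d$ for all $t$.*

*Proof.* We take $\nu'_t$ to be the law of $Y_t=Y+v_t(Y)$, where $Y\sim\pi$. Suppose that $v_t,u_t$ are Lipschitz vector fields with $\partial_tv_t=\mathscr Au_t$. Integration by parts under $\pi$ gives
$$\frac d{dt}\mathbb Ef(Y_t)=-\mathbb E\big[\nabla u_t(\mathbf I+\nabla v_t)^{\mathsf T}:\nabla^2f(Y_t)\big],\qquad0=\mathbb E\big[(\mathbf I+\nabla v_t):\nabla^2f(Y_t)-G(Y)\cdot\nabla f(Y_t)\big],$$
with the Jacobians evaluated at $Y$. Adding the two identities yields $\frac d{dt}\mathbb Ef(Y_t)=\mathbb E[\mathscr Af+\hat a\cdot\nabla f+\hat A:\nabla^2f]$, where the derivatives of $f$ are evaluated at $Y_t$ and
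$$\hat a=G(Y_t)-G(Y),\qquad\hat A=\nabla(v_t-u_t)-\nabla u_t\nabla v_t^{\mathsf T}. \tag{7}$$

Let $k_t=\int_0^t(P_sG-P_tG)\,ds$ for $0\le t<\gamma$, extended periodically. The Jacobian of the flow of (1) at time $s$ is within $L_1s$ of $\mathbf I$, so $|\nabla k_t-K_t|\le C\gamma^2$. We therefore need $v_t-u_t$ to be close to $k_t$.

*Construction.* Put $h=\gamma^{3/2}$ and $\lambda=\gamma^{-1/2}$, and define
$$\Pi=\frac1h\int_0^hP_s\,ds,\qquad\tilde{\mathscr A}=\mathscr A\Pi=\frac{P_h-\mathrm{Id}}h,\qquad\tilde P_s=e^{s\tilde{\mathscr A}} .$$
Define $\tilde k_t$ in the same way as $k_t$, with $\tilde P$ in place of $P$. Set
$$g_t=\int_0^\infty e^{-\lambda s}\tilde P_s\tilde k_{t-s}\,ds,\qquad v_t=-\tilde{\mathscr A}g_t,\qquad u_t=-\Pi\,\partial_tg_t .$$
Then $\partial_tg_t=\tilde k_t-v_t-\lambda g_t$ and $\partial_tv_t=\mathscr Au_t$ for $t\notin\gamma\mathbb Z$, and
$$v_t-u_t-k_t=(\tilde k_t-k_t)-\lambda g_t-(\mathrm{Id}-\Pi)\partial_tg_t. \tag{8}$$

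*Lipschitz bounds.* We have $\tilde P_s=\mathbb EP_{Nh}$, where $N$ is Poisson with mean $s/h$. Thus $\tilde P_s$ and $\Pi$ do not increase Lipschitz constants, and $\tilde k_t$ and $\lambda g_t$ are $2L_1\gamma$-Lipschitz. Differentiating the Poisson weights gives $\tilde{\mathscr A}\tilde P_s=s^{-1}\mathbb E[(N-s/h)P_{Nh}]$. Hence $\tilde{\mathscr A}\tilde P_sG$ is $L_1(hs)^{-1/2}$-Lipschitz. Since $-\tilde{\mathscr A}\tilde k_\tau=G-\tilde P_\tau G+\tau\tilde{\mathscr A}\tilde P_\tau G$ for $0\le\tau<\gamma$,
$$|\nabla v_t|\le L_1\int_0^\infty e^{-\lambda s}\big(2+\gamma(hs)^{-1/2}\big)\,ds\le4L_1\sqrt\gamma .$$
It follows that $|\nabla u_t|\le C\sqrt\gamma$ and $|\hat A|\le C\sqrt\gamma\le\frac12$.

*Bounds in $L^2(\pi)$.* Each field above has the form $\phi(-\mathscr A)G$ for a function $\phi(z)$, $z\ge0$, which we call its symbol. Since $\pi(|\nabla G|_{\mathsf F}^2)\le L_1^2d$, the spectral theorem gives
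$$\|\nabla\phi(-\mathscr A)G\|_2\le L_1\sqrt d\,\sup|\phi|,\qquad\|\phi(-\mathscr A)G\|_2\le L_1\sqrt d\,\sup_{z>0}|\phi(z)|/\sqrt z,$$
the latter when $\phi(0)=0$.

The operators $-\tilde{\mathscr A}$ and $\Pi$ correspond to $\tilde z=(1-e^{-hz})/h$ and $\tilde z/z$, and $0\le1-\tilde z/z\le h\tilde z$. The symbol of $k_t$ is $\mathsf k_t(z)=(1-(1+tz)e^{-tz})/z$. It satisfies
$$0\le\mathsf k_t(z)\le\bar{\mathsf k}(z):=\min\{\gamma^2z,1/z\}\le\gamma,\qquad|\mathsf k_t'(z)|\le z^{-2}.$$
The symbol of $\tilde k_t$ is $\mathsf k_t(\tilde z)$, and it differs from $\mathsf k_t(z)$ by at most $1/\tilde z-1/z\le h$.

The symbol of $g_t$ lies in $[0,\bar{\mathsf k}(\tilde z)/(\lambda+\tilde z)]$, so it is at most $\gamma^2$. The symbols of $\tilde k_t$, $v_t$ and $v_t+\lambda g_t$ all lie in $[0,\bar{\mathsf k}(\tilde z)]$. In particular, the symbol of $\partial_tg_t$ is bounded in absolute value by $1/\tilde z$. Each of the three terms in (8) therefore has a symbol bounded by $\gamma^{3/2}$. As $\bar{\mathsf k}(\tilde z)\le\gamma^{3/2}\sqrt z$, we obtain
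$$\|v_t\|_2\le L_1\gamma^{3/2}\sqrt d,\qquad\|\nabla v_t\|_2\le L_1\gamma\sqrt d,\qquad\|\nabla(v_t-u_t-k_t)\|_2\le3L_1\gamma^{3/2}\sqrt d .$$

The first of these bounds controls $W_2(\nu'_t,\pi)$ and gives $\|\hat a\|_2\le C\mathcal E$. Together with (5), (7) and $|\nabla u_t|\le C\sqrt\gamma$, the three bounds give
$$\|\hat A-K_t(Y_t)\|_2\le C\gamma^{3/2}\sqrt d+C\gamma^{5/2}d\le C\mathcal E .$$
Conditioning on $Y_t$ and symmetrizing completes the proof. ∎

**Proof of Theorem 1.** Let $t_0=n_2\gamma$, and let $(a,A)$ and $(a',A')$ be the fields of Lemmas 3 and 4. By (A1), on any compact interval starting at $t_0$, the equation
$$dZ_t=(-G+a_t)(Z_t)\,dt+\sqrt2\,\big(\mathbf I+A_t(Z_t)\big)^{1/2}dw_t$$
has a weak solution with marginals $\nu_t$. Likewise the primed equation has a weak solution $Z'$ with marginals $\nu'_t$. Realize both with the same Brownian motion by making them conditionally independent given $w$. This is the Yamada–Watanabe construction [7, Section 5.3.D].

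Put $\Gamma(t)=\mathbb E|Z_t-Z_t'|^2$. On matrices $\succeq\frac12\mathbf I$, the square root is 1-Lipschitz in Frobenius norm. Itô's formula, H1 and (5) therefore give
$$\Gamma'(t)\le-m\Gamma(t)+C_1\gamma^2d\min\{1,\Gamma(t)\}+C\,\mathrm{err}(t),$$
where $\mathrm{err}(t)$ is the sum of the two integrands from Definition 1.

If $C_1\gamma^2d\le m/2$, the middle term is at most $m\Gamma/2$. Otherwise it is at most $C_1\gamma^2d\le C(\gamma^2d)^3\le C\mathcal E^2$. In both cases, Gronwall's lemma and summation over unit time intervals yield
$$\Gamma(t)\le e^{-m(t-t_0)/2}\,\Gamma(t_0)+C\mathcal E^2 .$$
Now $\Gamma(t_0)\le CdD\le C\gamma^{-4}\mathcal E^2$, so $\Gamma(t)\le C\mathcal E^2$ for $t\ge t_0+C\log(1/\gamma)$. The theorem follows from $W_2(\mu_n,\pi)\le\Gamma(n\gamma)^{1/2}+W_2(\nu'_{n\gamma},\pi)$ and Proposition 1. ∎

## 5 Lower bounds

### 5.1 Example: a Gaussian potential with a ripple

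**Lemma 5.** *Let $d$ be large, $N=d^6$ and $\theta=10^{-7}/\log d$. There are signs $\epsilon_j$ and vectors $\omega_j\in\{-1,1\}^d$, with $|\omega_i\cdot\omega_j|\le d/2$ for $i\ne j$, such that*
$$\psi(x)=\sqrt{\frac{2\theta}{Nd}}\sum_{j=1}^N\epsilon_j\cos(\omega_j\cdot x)$$
*satisfies $|\nabla^k\psi(x)[v_1,\dots,v_k]|\le\frac14$ for all $x$, all unit vectors $v_i$ and $0\le k\le4$.*

*Proof.* See Appendix B. ∎

The potential $U(x)=\frac12|x|^2+\psi(x)$ belongs to $\mathcal U_d$. Since $\Delta\psi=-d\psi$, we have $\Upsilon=-d\nabla\psi$. The mean of one step is therefore $\Phi_\gamma(x)=\alpha x+\zeta(x)$, where
$$\alpha=1-\gamma+\tfrac{\gamma^2}2,\qquad\zeta=\beta\nabla\psi+\tfrac{\gamma^2}2\nabla^2\psi\,(x+\nabla\psi),\qquad\beta=\tfrac{\gamma^2(d+1)}2-\gamma .$$
For $4/d\le\gamma\le c$ we have $\gamma^2d/4\le\beta\le\gamma^2d$, and
$$|\zeta-\beta\nabla\psi|\le\tfrac{\gamma^2}8(1+|x|),\qquad|\zeta|^2\ge\tfrac12\beta^2|\nabla\psi|^2-\tfrac{\gamma^4}{32}(1+|x|^2). \tag{9}$$

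A small Gaussian perturbation averages out the ripple. For a polynomial $p$,
$$\mathbb E\big[p(y+\sqrt s\xi)e^{i\omega\cdot(y+\sqrt s\xi)}\big]=e^{i\omega\cdot y-s|\omega|^2/2}\,\mathbb E\,p(y+is\omega+\sqrt s\xi).$$
Let $\varphi$ be any of $\psi$, $\partial_i\psi$, $\psi^2-\theta/d$ and $|\nabla\psi|^2-\theta$. Each is a trigonometric polynomial whose frequencies satisfy $d\le|\omega|^2\le4d$, and the absolute values of its coefficients sum to at most $d^C$. The function $x\cdot\zeta(x)$ has the same form, with coefficients that are polynomials of degree at most two. Hence there is an absolute constant $C_0$ such that, for $C_0d^{-1}\log d\le s\le1$ and $X=y+\sqrt s\xi$,
$$|\mathbb E\varphi(X)|\le d^{-10},\qquad|\mathbb E[X\cdot\zeta(X)]|\le d^{-10}(1+|y|^2). \tag{10}$$

**Lemma 6.** *For this potential, $\pi(\psi)\le-\theta/(3d)$ and $\pi(|x|^2)\le d+1$.*

*Proof.* Let $p_s\propto e^{-s\psi}N(0,\mathbf I)$ for $s\in[0,1]$, so that $p_1=\pi$. Since $p_s\ge e^{-1/2}p_0$,
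$$\frac d{ds}p_s(\psi)=-\operatorname{Var}_{p_s}\psi\le-e^{-1/2}\operatorname{Var}_{p_0}\psi .$$
By (10), $p_0(\psi)=O(d^{-10})$ and $\operatorname{Var}_{p_0}\psi=\theta/d+O(d^{-10})$. This proves the first claim. The identities $\pi(x\cdot G)=d$ and $\pi(\mathscr A\psi)=0$ give $\pi(|x|^2)=d+d\,\pi(\psi)+\pi(|\nabla\psi|^2)$, which proves the second. ∎

### 5.2 Proof of Theorem 2

(i) Take the potential of Section 5.1 and let $V=\pi_\gamma(|x|^2)$. By Proposition 1, $V\le Cd^2$. As $\pi_\gamma$ is a convolution with $N(0,\gamma\mathbf I)$, (10) applies with $s=\gamma$.

Stationarity gives $V=\pi_\gamma(|\Phi_\gamma|^2+\operatorname{tr}\Sigma_\gamma)$, and $\operatorname{tr}\Sigma_\gamma\ge2\gamma(1-\gamma)d+2\gamma^2d\,\psi$. By (9) and (10),
$$V\ge\alpha^2V+\tfrac12\beta^2\theta-\tfrac{\gamma^4}{32}(1+V)+2\gamma(1-\gamma)d-Cd^{-8}.$$
Since $1-\alpha^2=2\gamma(1-\gamma)+\gamma^3-\gamma^4/4$, and $\theta\gamma d$ is large, this implies
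$$\big(2\gamma(1-\gamma)+\gamma^3\big)(V-d)\ge\frac{\theta\gamma^4d^2}{32}-2\gamma^3d\ge\frac{\theta\gamma^4d^2}{64}.$$
Therefore
$$V\ge d+\frac{\theta\gamma^3d^2}{128}.$$
In the stated range of $\gamma$ the last term is at least 2. By Lemma 6, $W_2(\pi_\gamma,\pi)\ge\sqrt V-\sqrt{d+1}$, and (i) follows.

(ii) Let $b=\lceil2C_0\gamma^{-1}\log(1/\gamma)\rceil$. In the stated range, $b$ is large, $b\le d$ and $\gamma\ge C_0b^{-1}\log b$. Consider the potential of Section 5.1 in dimension $b$. By (10), $|\pi_\gamma(\psi)|\le b^{-10}$. Since $\psi$ is 1-Lipschitz, Lemma 6 shows that the $W_2$ bias in dimension $b$ is at least $c/(b\log b)$.

In dimension $d$, put a copy of this potential on each of $\lfloor d/b\rfloor$ disjoint blocks of coordinates, and use $x_i^2/2$ for the remaining coordinates. The sum belongs to $\mathcal U_d$. The algorithm acts independently on the blocks, and $W_2^2$ is additive over products. The bias is therefore at least $c\sqrt{d/b}\,/(b\log b)$, which proves (ii).

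The upper bound in (3) is Theorem 1. In the range of (i), the lower bound follows from (i) and (ii). Below that range, $\mathcal E\le C\sqrt{\log d}\;d^{1/2}\gamma^{3/2}$, so (ii) suffices. ∎

**Proof of Corollary 1.** For the upper bound, apply Theorem 1 with $\gamma=c\min\{d^{-1/2}\varepsilon^{1/3},d^{-1/3}\varepsilon^{2/3}\}$.

Conversely, suppose that $\gamma$ and $N$ are as in the definition of $n(d,\varepsilon)$. For $U=\frac12|x|^2$ and $|x|=\sqrt d$, the mean of $\tilde X_N$ has length at least $(1-\gamma)^N\sqrt d$. Hence $N\ge1/(2\gamma)$.

Letting $n\to\infty$ shows that $W_2(\pi_\gamma,\pi)\le\varepsilon$ throughout $\mathcal U_d$. Theorem 2(i) then excludes $\gamma>c\,d^{-1/3}$. If $\gamma\ge Cd^{-1}\log d$, then (3) gives $\mathcal E\le C\varepsilon\log^3d$, and the required bound on $1/\gamma$ follows. Otherwise $N\ge cd/\log d$, which suffices because $\varepsilon\ge1/d$. ∎

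### 5.3 Proof of Theorem 3

Put $q=\theta\gamma^3d$. In the range of the theorem $q\le\theta$, and, uniformly as $d\to\infty$,
$$\gamma=o(q),\qquad q\sqrt d\to\infty,\qquad\beta\to\infty,\qquad\beta\sqrt{\log d}+\log d=o(\beta^2\theta). \tag{11}$$

**Lemma 7.** *For the potential of Section 5.1, $|\tilde X_0|=2\sqrt d$ and every $n$,*
$$\mathbb P\big(|\tilde X_n|^2\le d(1+q/400)\big)\le\exp(-c\,q^2d/\log d).$$

*Proof.* Let $Y_n=\Phi_\gamma(\tilde X_n)$, $s=C_0d^{-1}\log d$ and $\lambda=c_1q/\log d$, where $c_1$ is a small absolute constant. Given $\tilde X_n$, write $\tilde X_{n+1}=y+\sqrt s\xi$, where $y\sim N(Y_n,\Sigma_\gamma(\tilde X_n)-s\mathbf I)$.

By (9), $|Y_{n+1}|^2\ge F_y(\xi)$, where
$$F_y(\xi)=(1-2\gamma)\big(|y|^2+2\sqrt s\,y\cdot\xi\big)+2\alpha\beta\,y\cdot\nabla\psi(y+\sqrt s\xi)-\beta\sqrt s|\xi|+\tfrac12\beta^2|\nabla\psi(y+\sqrt s\xi)|^2-\gamma^2 .$$
By (10) and (11), the mean of $F_y(\xi)$ is at least $(1-2\gamma-\gamma^2)|y|^2+\beta^2\theta/3$. The function $F_y$ is Lipschitz with constant $C\beta\sqrt s(|y|+\beta)$, and $\lambda\beta^2s\le C_0c_1q\gamma$. Gaussian concentration gives
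$$\mathbb E\big[e^{-\lambda F_y(\xi)}\mid y\big]\le\exp\big(-\lambda(1-2\gamma-\gamma^2-Cc_1q\gamma)|y|^2-\lambda\beta^2\theta/4\big).$$

If $y\sim N(z,S)$ with $S\preceq2\gamma\mathbf I$, and $\ell>0$, the explicit Gaussian integral shows that
$$\mathbb Ee^{-\ell|y|^2}\le\exp\Big(-\frac{\ell\,(|z|^2+\operatorname{tr}S)}{1+4\ell\gamma}\Big). \tag{12}$$
In our case $\operatorname{tr}S\ge2\gamma d-4\gamma^2d-C_0\log d$. Combining these bounds with (11), we obtain, for $c_1$ small enough,
$$\mathbb E\big[e^{-\lambda|Y_{n+1}|^2}\mid\tilde X_n\big]\le\exp\big(-\lambda(1-\delta)|Y_n|^2-\lambda b\big),$$
where
$$\delta=2\gamma(1+q/1000),\qquad b=2\gamma d+\beta^2\theta/5\ge2\gamma d(1+q/160).$$

By Jensen's inequality, $\mathbb Ee^{-\lambda|Y_{n+1}|^2}\le e^{-\lambda b}(\mathbb Ee^{-\lambda|Y_n|^2})^{1-\delta}$. Both $b/\delta$ and $|Y_0|^2$ are at least $d(1+q/200)$. Induction gives $\mathbb Ee^{-\lambda|Y_n|^2}\le e^{-\lambda d(1+q/200)}$ for all $n$. By (12), the same bound holds for $\mathbb Ee^{-\ell|\tilde X_{n+1}|^2}$ with $\ell=\lambda/(1-4\lambda\gamma)$. Markov's inequality now bounds the probability in the statement by $e^{-c\lambda qd}$. ∎

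**Proof of Theorem 3.** Let $r=\sqrt d(1+q/2000)$ and $r'=\sqrt d(1+q/1000)$. By (11), $r'-r\to\infty$. Take a fixed smooth function $\chi_1$ with values in $[0,1]$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. Define
$$U(x)=\frac{|x|^2}2+\chi_1\Big(\frac{|x|-r}{r'-r}\Big)\psi(x).$$
The derivatives of the cutoff of orders one to four have multilinear norms at most $C/(r'-r)$. Thus $U\in\mathcal U_d$ for large $d$, and $x^*=0$.

Until it first reaches $\{|y|\ge r\}$, the chain started at 0 agrees with the chain for $\frac12|x|^2$. The iterates of the latter are centred Gaussians, with variance at most $2\gamma(1-\gamma+\gamma^2/3)/(1-\alpha^2)\le1$ per coordinate. Each of them lies in $\{|y|\ge r\}$ with probability at most $e^{-cq^2d}$.

Until it first reaches $\{|y|\le r'\}$, the chain started at $x$ agrees with the chain of Lemma 7. Since $r'^2\le d(1+q/400)$, each iterate of the latter lies in this set with probability at most $\exp(-cq^2d/\log d)$.

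Finally, $q^2d/\log d$ is a constant multiple of $\gamma^6d^3/\log^3d$. A union bound over the first $n$ steps proves the theorem. ∎

## Appendix A: Standard results used in Section 4

**(A1) Superposition principle** [15, Theorem 2.5]. Let $(\nu_t)$ be a weakly continuous curve of laws on a compact time interval, with $\frac d{dt}\nu_t(f)=\nu_t(b_t\cdot\nabla f+S_t:\nabla^2f)$ for all $f\in C_c^\infty$. Suppose that $b,S$ are Borel, $S_t\succeq0$ and $\int\nu_t(|b_t|+|S_t|)\,dt<\infty$. Then $dZ_t=b_t(Z_t)dt+(2S_t(Z_t))^{1/2}dw_t$ has a weak solution with marginals $\nu_t$.

**(A2) Entropy cost of a change of drift.** Let $dZ_t=(b_t(Z_t)+e_t)dt+\sigma\,dw_t$, where $\sigma>0$ is constant, $b$ is uniformly Lipschitz in space and $e$ is progressively measurable. Let $\mathbb Q$ be the path law of the solution with $e=0$ and initial law $\nu$. Then
$$\mathrm{KL}(\mathrm{Law}(Z)|\mathbb Q)\le\mathrm{KL}(\mathrm{Law}(Z_0)|\nu)+\frac1{2\sigma^2}\int\|e_t\|_2^2\,dt .$$
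This is Föllmer's inequality [9, Proposition 1], applied conditionally on $Z_0$ and composed with the solution map.

**(A3) Functional inequalities** [1, Theorem 5.5.2, Corollary 5.7.2, Theorem 9.6.1]. If $\nu$ is $a$-strongly log-concave, then
$$\tfrac a2W_2^2(\mu,\nu)\le\mathrm{KL}(\mu|\nu)\le\tfrac1{2a}\mathrm{FI}(\mu|\nu).$$
If $U$ is convex, then $W_2^2(\mu,P_t(y,\cdot))\le4t\,\mathrm{KL}(\mu|P_t(y,\cdot))$ for all $y$ and $t>0$.

**(A4) Gaussian smoothing of the target.** For $0\le s\le\gamma\le c$, the field $G^s=-\nabla\log(\pi*N(0,s\mathbf I))$ satisfies
$$\tfrac m2\mathbf I\preceq\nabla G^s\preceq L_1\mathbf I,\qquad|G^s-G|\le C\big(\sqrt{\gamma d}+\gamma|G|\big).$$
The first statement is classical; see [13, Section 2.2]. For the second, $G^s(y)=\mathbb EG(V)$, where $V$ has density proportional to $e^{-U(v)-|v-y|^2/(2s)}$. Integration by parts and convexity give
$$d=\mathbb E\big[(V-y)\cdot\big(G(V)+(V-y)/s\big)\big]\ge\mathbb E[V-y]\cdot G(y)+\mathbb E|V-y|^2/s .$$
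Hence $\mathbb E|V-y|^2\le2sd+s^2|G(y)|^2$, and the claim follows from H2.

## Appendix B: Proof of Lemma 5

Choose the $\epsilon_j$ and $\omega_j$ independently and uniformly. By Hoeffding's inequality, the condition on the inner products fails with probability at most $N^2e^{-d/8}$.

Fix $k\le4$, a point $x$ and unit vectors $v_1,\dots,v_k$, and let
$$S=\sum_{j=1}^N\epsilon_j\cos^{(k)}(\omega_j\cdot x)\prod_{i=1}^k(\omega_j\cdot v_i).$$
The summands are independent, centred and bounded by $d^2$. By Hölder's and Khintchine's inequalities, their variance is at most 105. Since $d^2\sqrt{Nd\log d}=o(N)$, Bernstein's inequality gives, for large $d$,
$$\mathbb P\big(|S|>200\sqrt{Nd\log d}\big)\le2e^{-100\,d\log d}.$$

The sum $S$ is $2\pi$-periodic in each coordinate of $x$. It is $Nd^{5/2}$-Lipschitz in each of $x,v_1,\dots,v_k$. Take $d^{-9}$-nets of $[0,2\pi]^d$ and of the $k$ unit spheres. Their product has at most $e^{50\,d\log d}$ points, and moving to the nearest of these changes $S$ by at most 5. By a union bound, with probability tending to one, $|S|\le201\sqrt{Nd\log d}$ for all $k\le4$, all $x$ and all unit vectors $v_i$. Multiplying by $\sqrt{2\theta/(Nd)}$ gives the bound $201\sqrt{2\cdot10^{-7}}<\frac14$. ∎
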